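# Optimal Sample and Evaluation Complexity of Zeroth-Order Stochastic Block Conditional Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex stochastic optimization over a product of $b$ compact convex sets in $\mathbb R^n$. Each sample function is smooth within each block on the feasible set, and complexity bounds may not depend on its global smoothness constant. In this setting Yu and Ho reach Frank–Wolfe gap $\epsilon$ with $\mathcal O(n\epsilon^{-4})$ function evaluations. We determine how far this can be improved. Fix $b\ge2$ and the bounds on block smoothness, gradient, variance, diameter and initial suboptimality, and let $n$ exceed a polynomial in $1/\epsilon$. Then the optimal number of samples is $\Theta(\epsilon^{-7/2})$, where returning to an old sample counts as a new one and at most $e^{\sqrt n}$ evaluations are allowed. This holds even when sample gradients are available, whereas $\mathcal O(\epsilon^{-3})$ samples suffice for one block. The optimal number of function evaluations is $\Theta(n\epsilon^{-3})$, and one method attains both rates. Every method that evaluates each sample in a single batch of at most $n^{1/3}$ points needs $\Omega(n\epsilon^{-7/2})$ evaluations. So does every method that spends at least $n$ evaluations on each sample.

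## 1 Introduction

The subject of this paper is the oracle complexity of the stochastic composite problem
$$
\Phi^*=\min_{x\in X}\big\{\Phi(x)=f(x)+\chi(x)\big\},\qquad f(x)=\mathbb E[F(x,\xi)],\qquad X=X_1\times\cdots\times X_b . \tag{1.1}
$$
Here $X_s\subset\mathbb R^{n_s}$ is compact and convex, $n=\sum_s n_s$, and $\chi(x)=\sum_s\chi_s(x^{(s)})$ is convex and continuous. The function $f$ may be nonconvex. It is accessed through a stochastic zeroth-order oracle (SZO), which returns values of $F$. Stationarity is measured by the generalized Frank–Wolfe gap
$$
\operatorname{gap}(x)=\max_{y\in X}\big\{\langle\nabla f(x),x-y\rangle+\chi(x)-\chi(y)\big\}.
$$

Block coordinate conditional gradient methods [7] solve a linearized subproblem on one block per iteration. Yu and Ho [14] gave a zeroth-order stochastic version, ZS-BCCG, which reaches expected gap $\epsilon$ with $\mathcal O(b^4n/\epsilon^4)$ SZO calls; see [2] for one block. Their rate is governed by the largest block Lipschitz constant $\hat L$. The global Lipschitz constant $L_f$ of the gradient appears in [14, Theorem 6] only as a multiplier of the smoothing parameter, which can be made as small as one likes. This matters because, without convexity, $L_f$ is not bounded in terms of $b$ and $\hat L$. A bilinear function of two blocks has $\hat L=0$.

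Variance reduction gives better exponents when $L_f$ may enter the bound. It needs $\mathcal O(\epsilon^{-3})$ stochastic gradients [15] or $\mathcal O(n\epsilon^{-3})$ SZO calls [6]. The variance-reduced block method of [4] likewise assumes Lipschitz bounds across blocks.

Lower bounds for unconstrained stationarity were proved in [5, 1], and for finite sums of individually smooth functions in [9]. Zhang et al. [16] and Xia and Yuan [13] showed that the costs of dimension and accuracy multiply for zeroth-order methods, under gradient-norm or Goldstein stationarity. For the Frank–Wolfe gap, Buzaglo and Kornowski [3] proved an $\Omega(\epsilon^{-4})$ bound for zero-respecting first-order methods when only the mean $f$ is assumed smooth. These results leave open what is possible under the block smoothness of the samples used in [14].

We settle this question with respect to $n$ and $\epsilon$. The other constants are fixed in the following summary.

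**(i)** We give a nested ZS-BCCG method that draws $\mathcal O(\epsilon^{-7/2})$ samples and makes $\mathcal O(n\epsilon^{-3}+\epsilon^{-7/2})$ SZO calls. It works on every product set, and neither bound depends on $L_f$ (Theorem 1).

**(ii)** For $b\ge2$ and $n$ polynomially large in $1/\epsilon$, both bounds are optimal among randomized methods (Theorem 2(a), (b)). The $\Omega(\epsilon^{-7/2})$ bound on sample draws allows up to $e^{\sqrt n}$ calls, and it holds even if the calls return gradients. Passing from one block to two therefore changes the optimal exponent.

**(iii)** In the same regime, neither of the two usual kinds of gradient estimator can attain the optimal number of calls. Estimators that use one small batch of points per sample, as in [14], need $\Omega(n\epsilon^{-7/2})$ calls. So do estimators that compute full finite-difference gradients (Theorem 2(c) and Corollary 1).

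The exponent $7/2$ has a short explanation. A noise vector $w$ can have length one while $\langle w,y\rangle$ varies by only $\epsilon$ over $y\in X_2$. A term $p(x^{(1)})\langle w,x^{(2)}\rangle$ can then be switched on within distance $\sqrt\epsilon$ without violating block smoothness. A descent path of length $1/\epsilon$ thus has room for $\epsilon^{-3/2}$ independent estimation problems, each costing $\epsilon^{-2}$ samples. The same small variation makes $w$ compressible, which is why a sample can be read with far fewer than $n$ evaluations.

Several ingredients come from earlier work. The nested estimator follows [17]. Recovering a gradient by compressed sensing and then removing the bias was done for sparse gradients in [12]. We replace sparsity by the $\ell$-position and the low-$M^*$ argument of convex geometry [10, 11]. The passage from second to first differences in Lemma 2 is the classical argument of Marchaud and Zygmund. The lower bound uses a chain of hidden directions as in [5, 1]. It couples the chain to a second variable in which a new vector must be estimated at each stage, an architecture that appears in [13].

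**Notation:** $\|\cdot\|$ is the Euclidean norm, or the Frobenius norm for matrices. We write $x^{(s)}$ and $\nabla_s$ for the $s$th block of a vector and of a gradient. For a random vector $g$, $\|g\|_{L^2}=(\mathbb E\|g\|^2)^{1/2}$. Logarithms are to base 2. The letters $c,C$ denote positive absolute constants that may change from line to line. Minimizers are chosen measurably.

## 2 Preliminary

**Assumption 1.** For $x\in X$ we have $\mathbb E[\nabla F(x,\xi)]=\nabla f(x)$, $\ \mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ and $\|\nabla f(x)\|\le M$.

**Assumption 2.** Almost surely, $\nabla F(\cdot,\xi)$ is $L_f$-Lipschitz on $\mathbb R^n$, and
$$
\|\nabla_sF(x,\xi)-\nabla_sF(x',\xi)\|\le\hat L\|x-x'\| \tag{2.1}
$$
whenever $x,x'\in X$ differ only in block $s$.

**Assumption 3.** Each $X_s$ has diameter at most $D$, and the initial point $x_0$ satisfies $\Phi(x_0)-\Phi^*\le\Delta$.

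These are the hypotheses used in the proof of [14, Theorem 6]. That paper does not specify the domain of (2.1), and its proof applies the condition only between feasible points. We impose (2.1) on $X$ only. Parts (a) and (c) of Theorem 2 rely on this reading, while Theorem 1 and Theorem 2(b) hold under either reading.

A method knows $X$, $\chi$ and all the constants. Let $\xi_1,\xi_2,\dots$ be independent samples. A *call* names a point $x\in\mathbb R^n$ and an index $k$, and returns $F(x,\xi_k)$. Calls may be adaptive and randomized, and the output may be any point of $X$. A *draw* is a maximal string of consecutive calls with the same index. For a method that never returns to a discarded sample, the number of draws is the number of samples. Only calls and draws are counted.

Put $\bar D=\sqrt b\,D$ and define the seminorm
$$
\|g\|_X=\max_{x,x'\in X}\langle g,x-x'\rangle=\sum_{s=1}^b\|g^{(s)}\|_{X_s}\le\bar D\|g\| .
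$$
The upper bounds are expressed through
$$
V=\big(\sqrt{M^2+\sigma^2}\,\bar D+\hat L\bar D^2\big)\log(2b).
$$

We use the following theorem of Figiel, Tomczak-Jaegermann and Pisier [10, Theorems 2.5 and 3.11].

**Lemma 1.** *Let a norm on $\mathbb R^n$ satisfy $a\|x\|\le\|x\|_\bullet\le\kappa a\|x\|$, and let $\|\cdot\|_\bullet^\circ$ be its dual norm. There is a positive definite matrix $\Sigma_1$ such that, for $u\sim N(0,I_n)$ and an absolute constant $C_1$,*
$$
\mathbb E\|\Sigma_1^{1/2}u\|_\bullet^2=1,\qquad \big(\mathbb E(\|\Sigma_1^{-1/2}u\|_\bullet^\circ)^2\big)^{1/2}\le C_1n\log(2\kappa).
$$

## 3 Constrained composite optimization: nested ZS-BCCG

### 3.1 Gradient increments

A short step can change a sample gradient by a long vector. The next lemma shows that the change splits into a part that is small in Euclidean norm and a part that is small in $\|\cdot\|_X$. For $0<\tau\le1$ define
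$$
|g|_\tau=\min_{p+q=g}\big\{\tau\bar D\|p\|+\tau^{-1}\|q\|_X\big\}.
$$

**Lemma 2.** *Under Assumptions 1–3, let $x\in X$ and $x'^{(s)}=x^{(s)}+t_s(v_s-x^{(s)})$, where $v_s\in X_s$, $t_s\ge0$ and $\sum_st_s\le t$. If $0<t\le\tau\le1$, then*
$$
\big(\mathbb E\,|\nabla F(x',\xi)-\nabla F(x,\xi)|_\tau^2\big)^{1/2}\le CVt\log(2\tau/t).
$$

*Proof.* See the Appendix. ∎

We now describe how to read an increment $g=\nabla F(x',\xi)-\nabla F(x,\xi)$ from few function values. For $0<\gamma\le1$ let $\|y\|_\gamma=\|y\|_X+\gamma\bar D\|y\|$. Apply Lemma 1 to this norm with $\kappa=2/\gamma$, and put
$$
\Sigma=\Sigma_1+\frac{I_n}{n\bar D^2},\qquad \ell=C_1n\log(4/\gamma).
$$

> **Procedure** $\tilde g=\operatorname{Sketch}(x',x,\xi;K,\gamma,\delta)$:
>
> 1. Generate independent $u_1,\dots,u_{2K}\sim N(0,\Sigma^{-1})$. With $\mu_j=\delta/(L_f\|u_j\|^2)$, compute
> $$m_j=\frac{F(x'+\mu_ju_j,\xi)-F(x',\xi)-F(x+\mu_ju_j,\xi)+F(x,\xi)}{\mu_j}.$$
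> 2. Let $\hat g$ minimize $\frac1K\sum_{j\le K}|\langle u_j,y\rangle-m_j|+\frac{\ell}{\sqrt K}\|y\|_\gamma$ over $y\in\mathbb R^n$.
> 3. Return $\tilde g=\hat g+\frac1K\sum_{j>K}\big(m_j-\langle u_j,\hat g\rangle\big)\Sigma u_j$.

The procedure uses one draw and $4K+2$ calls. Assumption 2 gives $|m_j-\langle u_j,g\rangle|\le\delta$.

**Lemma 3.** *Let $g=p+q$ be any decomposition of the increment, depending on $\xi$. Run the procedure independently $N$ times, with true increments $g_i$ and outputs $\tilde g_i$. Then*
$$
\mathbb E\Big\|\frac1N\sum_{i=1}^N(\tilde g_i-g_i)\Big\|_X\le\frac{C}{\sqrt N}\Big[\sqrt{\frac nK}\,\bar D\|p\|_{L^2}+\frac\ell K\big(\mathbb E\|q\|_\gamma^2\big)^{1/2}\Big]+C\delta .
$$

*Proof.* See the Appendix. ∎

### 3.2 Nested ZS-BCCG method

Let the stepsize $\alpha\le1/2$ be a power of $1/2$, and let $\delta=V\alpha^2$. For each scale $t\in\{\alpha,2\alpha,4\alpha,\dots,1/2\}$ put $\rho=t/\sqrt\alpha$ and
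$$
\nu_t=\begin{cases}\rho^{6/5},&\rho\le1,\\ \min\{\rho,1/t\}^{1/5},&\rho>1,\end{cases}
\qquad N_t=\lceil\nu_t\alpha^{-2}\rceil,\qquad K_t=\lceil nt^{6/5}/\nu_t\rceil .
$$
These choices satisfy
$$
t^{6/5}\le\nu_t\le t^{-1/5},\qquad \nu_t\alpha^{-2}\ge1. \tag{3.1}
$$

> **Nested ZS-BCCG method:**
>
> **Input:** $x_0\in X$, stepsize $\alpha$, iteration limit $T$.
>
> **Step** $k=0,1,\dots,T-1$: If $k\alpha$ is an integer, let $G_k$ be the average of the coordinate forward-difference gradients at $x_k$ of $\alpha^{-2}$ fresh samples, with difference step $\delta/(L_f\bar D\sqrt n)$.
>
> Otherwise let $2^j$ be the largest power of 2 dividing $k$, and let $t=2^j\alpha$. With fresh samples, set
> $$G_k=G_{k-2^j}+\frac1{N_t}\sum_{i=1}^{N_t}\operatorname{Sketch}(x_k,x_{k-2^j},\xi_{k,i};K_t,t^2,\delta).$$
>
> **Update:** Choose a block $i_k$ uniformly and independently. Leave the other blocks unchanged and set
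> $$y_k\in\arg\min_{y\in X_{i_k}}\{\langle G_k^{(i_k)},y\rangle+\chi_{i_k}(y)\},\qquad x_{k+1}^{(i_k)}=(1-\alpha)x_k^{(i_k)}+\alpha y_k .$$
>
> **Output:** $\bar x$, chosen uniformly from $x_0,\dots,x_{T-1}$.

**Theorem 1.** *Under Assumptions 1–3, let $0<\epsilon\le V$. Let $\alpha$ be the largest power of $1/2$ not exceeding $c\epsilon/V$, and let $T=\lceil2b\Delta/(\alpha\epsilon)\rceil$. Then $\mathbb E[\operatorname{gap}(\bar x)]\le\epsilon$. The numbers of draws and of SZO calls are at most*
$$
C\Big(1+\frac{b\Delta}\epsilon\Big)\Big(\frac V\epsilon\Big)^{5/2}
\qquad\text{and}\qquad
C\Big(1+\frac{b\Delta}\epsilon\Big)\Big[n\Big(\frac V\epsilon\Big)^2+\Big(\frac V\epsilon\Big)^{5/2}\Big],
$$
*respectively.*

*Proof.* We first show that
$$
\mathbb E\|G_k-\nabla f(x_k)\|_X\le CV\alpha . \tag{3.2}
$$
Unrolling the recursion writes this error as one restart error plus at most one increment error from each scale. The restart error has expected seminorm at most $V\alpha+\delta$.

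Consider an increment at scale $t=2^j\alpha$, and condition on the history before its samples are drawn. If block $s$ was updated $l_s$ times between its two endpoints, then Lemma 2 applies with $t_s=1-(1-\alpha)^{l_s}\le l_s\alpha$. We split the error into the sampling error $\frac1{N_t}\sum_i g_i-\mathbb Eg$ and the sketching error $\frac1{N_t}\sum_i(\tilde g_i-g_i)$.

*Sampling error.* We always have $\bar D\|g\|_{L^2}\le2V$. If $\rho>1$, the expected seminorm is therefore at most
$$
2V/\sqrt{N_t}\le2V\alpha\big(\rho^{-1/10}+t^{1/10}\big). \tag{3.3}
$$
If $\rho\le1$, take the decomposition $g=p+q$ that attains $|g|_\tau$ for $\tau=\sqrt\alpha$. By Lemma 2 the expected seminorm is at most
$$
\frac{\bar D\|p\|_{L^2}}{\sqrt{N_t}}+2\mathbb E\|q\|_X
\le CVt\log\frac2\rho\,\Big(\frac1{\tau\sqrt{N_t}}+2\tau\Big)
\le CV\alpha\,\rho^{2/5}\log\frac2\rho . \tag{3.4}
$$

*Sketching error.* Put $\theta=(t^{6/5}/\nu_t)^{1/4}$. Then $t\le\theta\le1$ by (3.1), and $n/K_t\le\theta^{-4}$. Take the decomposition that attains $|g|_\theta$, and let $B=CVt\log(2/t)\ge Vt$. Lemma 2 gives
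$$
\bar D\|p\|_{L^2}\le B/\theta,\qquad (\mathbb E\|q\|_X^2)^{1/2}\le B\theta .
$$
With $\gamma=t^2$ we also have $\gamma\bar D\|q\|_{L^2}\le t^2(2V+B/\theta)\le3B\theta$. Lemma 3 now bounds the expected seminorm by
$$
C\alpha\nu_t^{-1/2}B\theta^{-3}\log\frac2t+C\delta\le CV\alpha\,t^{1/20}\log^2\frac2t+C\delta, \tag{3.5}
$$
because $\nu_t^{-1/2}t\theta^{-3}=\nu_t^{1/4}t^{1/10}\le t^{1/20}$.

Both $t$ and $\rho$ run through geometric progressions, and there are $\log(1/\alpha)$ scales. Hence (3.3)–(3.5) sum to at most $CV\alpha$, which proves (3.2).

*Descent.* The gap is a sum of block gaps, $\operatorname{gap}=\sum_s\operatorname{gap}_s$. By (2.1), the convexity of $\chi_{i_k}$ and the definition of $y_k$,
$$
\Phi(x_{k+1})\le\Phi(x_k)-\alpha\operatorname{gap}_{i_k}(x_k)+\alpha\|G_k^{(i_k)}-\nabla_{i_k}f(x_k)\|_{X_{i_k}}+\tfrac12\hat L\alpha^2D^2 .
$$
The index $i_k$ is independent of $(x_k,G_k)$. Taking expectations, summing over $k$ and using (3.2), we obtain
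$$
\mathbb E[\operatorname{gap}(\bar x)]\le\frac{b\Delta}{\alpha T}+CV\alpha\le\epsilon .
$$

*Cost.* There are $\lceil T\alpha\rceil$ restarts, each with $\alpha^{-2}$ draws and $(n+1)\alpha^{-2}$ calls. Scale $t$ is used at most $T\alpha/t$ times. Moreover,
$$
\sum_t\frac{N_t}t\le2\alpha^{-5/2}\sum_t\min\{\rho^{1/5},\rho^{-4/5}\}\le C\alpha^{-5/2},
\qquad
\sum_t\frac{N_tK_t}t\le2n\alpha^{-2}\sum_tt^{1/5}+\sum_t\frac{N_t}t .
$$
Since $T\alpha\le1+2b\Delta/\epsilon$, both bounds follow. ∎

**Remark 1.** The constant $L_f$ affects only the finite-difference steps. The procedure Sketch needs the matrix $\Sigma$ and solves an auxiliary convex program, so Theorem 1 concerns oracle cost and not running time. If sample gradients are available, one replaces $\tilde g$ by $g$. The method then needs at most two gradients per draw, and its only subproblems are the block updates.

## 4 Constrained smooth optimization: lower bounds

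In this section $\chi=0$. The first block holds a chain of $J$ hidden coordinates. Coordinate $i+1$ is exposed only after a hidden vector $v_i$ has been estimated in the second block.

### 4.1 The hard objective function

Let $r\ge2$ be an integer and let $1\le\beta\le r$. Put
$$
A=2\cdot10^5,\qquad R=2A\sqrt{r/\beta},\qquad J=\lceil rR\rceil,\qquad W=R^2/16,\qquad \delta_0=\frac1{4\sqrt J}.
$$
Let $Y$ be a symmetric convex body inside the unit ball of $\mathbb R^m$, and write $\|g\|_*=\max_{y\in Y}\langle g,y\rangle\le\|g\|$. Suppose that vectors $v_i$ and random vectors $w_i=w_i(\xi)$, $0\le i<J$, satisfy
$$
v_i\in Y,\qquad \mathbb Ew_i=v_i,\qquad \|w_i\|\le3r,\qquad \|w_i\|_*\le3\beta . \tag{4.1}
$$
The first block $x$ ranges over a Euclidean ball of radius $R$, and the second block $y$ ranges over $RY$. Given orthonormal vectors $u_1,\dots,u_J$ in the first block, write $z_j=\langle u_j,x\rangle$.

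We use the scalar functions
$$
\omega(t)=\sin^2\big(\min\{(t-\delta_0)_+,\pi/2\}\big),\qquad \psi(t)=(1-t)_+^3,\qquad \vartheta(t)=\tfrac12\min\{t+1,0\}^2 .
$$
Let $\omega_j=\omega(z_j)$ for $1\le j\le J$, and $\omega_j=1$ for all integers $j\le0$. With $S_{J+1}=0$, define
$$
S_i=\sum_{j=i}^J\omega_j,\qquad P=\sum_{i=-\infty}^{J}\psi(S_i/W),\qquad p_i=\psi(S_{i+1})-\psi(S_i)\quad(0\le i\le J).
$$
The $p_i$ are nonnegative and sum to one; they locate the front of the chain. The sum $P$ has at most $J+W$ nonzero terms. It exerts no force on coordinates far behind the front, which lets a long chain fit in a small ball.

Finally, let $B_i=\{y:\|y-v_i\|_*\le1/80\}$ and $U_i(y)=\psi\big(80^2\operatorname{dist}(y,B_i)^2\big)$, with Euclidean distance. Then $U_i=1$ on $B_i$, and $U_i(y)=0$ when $\|y-v_i\|_*\ge1/40$. The squared distance to a closed convex set has a 2-Lipschitz gradient. Hence $\|\nabla U_i\|\le480$ and $\nabla U_i$ is $C$-Lipschitz.

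The sample function is
$$
H(x,y,\xi)=100A\,P+\sum_{j=1}^J\vartheta(z_j)+\frac A2\|y\|^2-\sum_{i=0}^{J-1}p_i\big[A\langle w_i,y\rangle+U_i(y)\arctan z_{i+1}\big]. \tag{4.2}
$$
Its mean $h$ is given by the same formula with $v_i$ in place of $w_i$.

**Lemma 4.** *Assume (4.1). On the feasible set, $|H|\le CrR$, $\|\nabla H\|\le Cr$, and both block Lipschitz constants are at most $Cr/R$. On the ball $\|(x,y)\|\le3R$, the quantities $|H|$, $\|\nabla H\|$ and the Lipschitz constant of $\nabla H$ are at most $CrR$.*

*Proof.* See the Appendix. ∎

**Lemma 5.** *Assume (4.1). If the Frank–Wolfe gap of $h$ at a feasible point is at most $R/100$, then $z_J>\delta_0$.*

*Proof.* The two block gaps are nonnegative, so each is at most $R/100$.

*The second block.* Put $\bar v=\sum_{i<J}p_iv_i$. Then $\nabla_yh=A(y-\bar v)-e$, where $\|\bar v\|\le1$ and $\|e\|\le760$. Thus
$$
\langle\nabla_yh,y\rangle\ge A\|y\|^2-2A\|y\|\ge-A .
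$$
The gap of this block equals $\langle\nabla_yh,y\rangle+R\|\nabla_yh\|_*$, and $R\ge2A$. Therefore $\|\nabla_yh\|_*\le1$, and
$$
\|y-\bar v\|_*\le761/A\le1/160 . \tag{4.3}
$$
In particular $|\langle v_i,y\rangle|\le\|y\|_*\le2$. The numbers $q_i=A\langle v_i,y\rangle+U_i(y)\arctan z_{i+1}$ thus satisfy $|q_i|\le2A+2$.

*The first block.* Let $g_j=\partial h/\partial z_j$ and $a_j=W^{-1}\sum_{i\le j}|\psi'(S_i/W)|$. Then
$$
g_j=-\omega'(z_j)\Big[100A\,a_j+\sum_{i<J}q_i\frac{\partial p_i}{\partial\omega_j}\Big]-\frac{p_{j-1}U_{j-1}(y)}{1+z_j^2}+\vartheta'(z_j). \tag{4.4}
$$
Convexity of $\psi$ and telescoping give
$$
\sum_{i=0}^J|\partial p_i/\partial\omega_j|=2|\psi'(S_j)|\le6. \tag{4.5}
$$
When $S_j\ge1$, both this sum and $p_{j-1}$ vanish.

Let $I=\{j:g_jz_j<0\}$. If $z_j\le0$, then $g_j\le0$, so $j\notin I$. If $z_j>0$ and either $S_j\ge W$ or $z_j\ge\delta_0+\pi/2$, then $g_j=0$. Hence $\sum_{j\in I}\omega_j<W$, and $0<z_j\le\delta_0+\frac\pi2\sqrt{\omega_j}$ for $j\in I$. It follows that
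$$
\Big(\sum_{j\in I}z_j^2\Big)^{1/2}\le\delta_0\sqrt J+\frac\pi2\sqrt W\le\frac R2 .
$$
The gap of the first block is $\langle g,z\rangle+R\|g\|\ge R\|g\|/2$. We conclude that $\|g\|\le1/50$.

*The front of the chain.* Let $\mathcal T=\{0\le j\le J:S_{j+1}<1\}$. This is an interval ending at $J$, and $\sum_{j\in\mathcal T}\omega_j\ge1$.

For $j\in\mathcal T$ with $j\ge1$ we have $S_j<2$. So at least $W/4$ indices $i\le j$ satisfy $S_i\le W/2$, which gives $a_j\ge3/16$. By (4.5), the bracket in (4.4) is then at least 1. Thus
$$
g_j\le-\omega'(z_j)=-2\sqrt{\omega_j(1-\omega_j)},
$$
and consequently
$$
\eta:=\sum_{j\in\mathcal T}\min\{\omega_j,1-\omega_j\}\le\tfrac12\|g\|^2\le\frac1{5000}.
$$
Some $i\in\mathcal T$ therefore has $\omega_i>1/2$; take the largest. Then $S_{i+1}\le\eta$ and $S_i\ge1-\eta$, so $p_i\ge1-4\eta$.

Suppose that $i<J$. Then $\|\bar v-v_i\|\le8\eta<1/160$, and (4.3) gives $U_i(y)=1$. Also $z_{i+1}<2$, because $\omega_{i+1}\le1/2$. All three terms of (4.4) are nonpositive for $j=i+1$. The second is at most $-1/6$ if $|z_{i+1}|\le2$, and the third is at most $-1$ if $z_{i+1}<-2$. This contradicts $\|g\|\le1/50$. Hence $i=J$, and $z_J>\delta_0$. ∎

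### 4.2 Complexity lower bounds

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $b\ge2$ and*
$$
Q=\frac{\min\{\Delta,\ \hat LD^2,\ MD,\ \sigma D\}}{\epsilon}\ge C,\qquad n\ge\max\{3b,\,Q^C\}.
$$
*For each of the three classes below there is a product $X\subset\mathbb R^n$ of $b$ blocks such that every randomized method in the class has $\mathbb E[\operatorname{gap}(\bar x)]>\epsilon$ on some instance satisfying Assumptions 1–3 with $\chi=0$.*

*(a) Methods with at most $cQ^{7/2}$ draws and at most $e^{\sqrt n}$ calls, even if each call also returns $\nabla F$.*

*(b) Methods with at most $cnQ^3$ SZO calls.*

*(c) Methods with at most $cnQ^{7/2}$ SZO calls that evaluate each sample in a single batch of at most $n^{1/3}$ points, all chosen before any value of that batch is seen.*

*One may take $L_f=\hat L$ in (b), and $L_f=Q\hat L$ in (a) and (c).*

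*Proof.* **Scaling.** Give the first block $Jm'$ coordinates, where $m'=\lfloor n/(3J)\rfloor$, and the second block $m\le n/3$ coordinates. The remaining coordinates are fixed at zero and distributed so as to form $b$ blocks in all.

Multiply $H$ by a fixed smooth radial cutoff that equals 1 on the ball of radius $2R$ and 0 outside the ball of radius $3R$. Call the product $\bar H$. Shrink the feasible set by the factor $D/(2R)$ and put
$$
F(\cdot,\xi)=\frac{200\epsilon}R\,\bar H\Big(\frac{2R}D\,\cdot\,,\xi\Big).
$$
By Lemma 4, on $X$ we have $|F|\le Cr\epsilon$ and $\|\nabla F\|\le Cr\epsilon/D$, and the block Lipschitz constants are at most $Cr\epsilon/D^2$. The global Lipschitz constant of $\nabla F$ is at most $Cr\epsilon R^2/D^2$.

Take $r=\lfloor c'Q\rfloor$ for a small absolute constant $c'$. Then Assumptions 1–3 hold with $L_f=\hat Lr/\beta$. By Lemma 5, every output with $z_J\le\delta_0$ has gap greater than $2\epsilon$.

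We now return to the unscaled variables. Since the cutoff is known, we may assume that all calls lie in the ball of radius $3R$ and are answered by $H$. We treat the output as one more call with a fresh sample, and we enforce the budgets on every sequence of answers.

**Reduction to successive stages.** Let $u_j$ have independent uniform entries $\pm m'^{-1/2}$ on the $j$th group of $m'$ coordinates, and zero entries elsewhere. Each $v_i$, together with its noisy copies $w_i(\xi_k)$, will be drawn independently of the others and of the $u_j$. Each of the exceptional events below has probability less than $1/20$ once $n\ge Q^C$ with $C$ large.

Define an *ideal run* in stages $i=0,\dots,J-1$. In stage $i$, calls are answered by the function $H_i$ obtained from (4.2) by setting $\omega_j=\vartheta(z_j)=0$ for all $j>i$. The stage ends after the first call with
$$
\|y-v_i\|_*\le1/40 . \tag{4.6}
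$$
The function $H_i$ does not involve $v_l$ or $w_l$ for $l>i$. It involves the vectors $u_j$ with $j>i$ only through $U_i(y)\arctan z_{i+1}$, and this term vanishes near any call that violates (4.6).

Fix $j$ and a call number. Take the point of that call if it is made in a stage before $j$, and the origin otherwise. By the preceding observation, this point is independent of $u_j$. Hoeffding's inequality shows that it has $|z_j|\ge\delta_0$ with probability at most $2\exp(-m'\delta_0^2/(18R^2))$.

Exclude the union of these events over $j$ and over all calls. Then $H=H_i$ near every call of stage $i$, so the true and ideal runs coincide until stage $J-1$ ends. If that stage does not end within the budget, the output has $|z_J|<\delta_0$.

It remains to bound the cost of one stage $i$. Condition on the method's randomness, on all the $u_j$, and on all $v_l$ and $w_l(\xi_k)$ with $l\ne i$. This fixes the run before stage $i$. From then on, answer all calls by $H_i$ with $U_i$ replaced by zero. This *continued run* makes the same calls as the ideal run, up to and including the call that ends stage $i$. Its answers depend on $v_i$ only through $\langle w_i(\xi_k),y\rangle$, or through $w_i(\xi_k)$ if gradients are returned.

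**Case (a).** Let $m=r^2m''$ with $m''=\lfloor n/(3r^2)\rfloor$, and split $y$ into $r^2$ pieces $y_l\in\mathbb R^{m''}$. Take
$$
Y=\{y:\|y_l\|\le1/r\text{ for all }l\},\qquad\text{so that}\qquad \|g\|_*=\frac1r\sum_l\|g_l\| .
$$
Let $v_i$ be uniform on $\{\pm m^{-1/2}\}^m$. To form $w_i$, keep one uniformly chosen piece of $v_i$, multiply it by $r^2$, and set the other pieces to zero. Then $\|w_i\|=r$ and $\|w_i\|_*=1$, so (4.1) holds with $\beta=1$.

In the continued run each sample reveals at most one piece, and the unseen pieces remain independent and uniform. If (4.6) holds, then all but at most $r^2/20$ pieces of $y$ lie within $1/(2r)$ of the corresponding pieces of $v_i$. Such proximity forces the cosine of the angle between the two pieces to be at least $\sqrt3/2$. For an unseen piece this has probability at most $e^{-3m''/8}$, by Hoeffding's inequality.

Take a union bound over pieces, calls and stages. Outside this exceptional event, every completed stage uses at least $r^2/2$ different samples. Completing all stages then takes at least $J(r^2/2-1)\ge cr^{7/2}$ draws.

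**Cases (b) and (c).** Let $d=\lfloor\sqrt{n/3}\rfloor$ and $m=d^2$, and regard $y$ as a $d\times d$ matrix. Take
$$
Y=\{y:\|y\|_{\rm op}\le d^{-1/2}\},\qquad\text{so that}\qquad \|g\|_*=d^{-1/2}\|g\|_{\rm nuc},
$$
where $\|\cdot\|_{\rm nuc}$ is the sum of the singular values.

Let $v_i=G_i/(3d)$, with $G_i$ a standard Gaussian matrix. We have $\mathbb E\|G_i\|_{\rm op}\le2\sqrt d$ [11, Theorem 7.3.1]. By Gaussian concentration, all the $v_i$ lie in $Y$ except with probability $Je^{-d/2}$.

For each $i$ and each sample, independently put
$$
\zeta=\frac r{\sqrt{\kappa d}}\,\Pi G',\qquad w_i=v_i+\zeta\,\mathbf 1\{\|\zeta\|\le2r\}.
$$
Here $G'$ is a standard Gaussian matrix and $\Pi$ is an independent, uniformly random orthogonal projection of rank $\kappa$ in $\mathbb R^d$. The noise is symmetric, and $\|\zeta\|_*\le\sqrt{\kappa/d}\,\|\zeta\|$. Thus (4.1) holds with
$$
\kappa=d,\ \ \beta=r\quad\text{in case (b)},\qquad\qquad \kappa=\lfloor d/r^2\rfloor,\ \ \beta=1\quad\text{in case (c)}.
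$$

Consider the first $mr^2$ calls of the continued run. Removing the indicator from $w_i$ changes them with probability at most $mr^2e^{-\kappa d/2}$, so we remove it.

We claim that, for each sample, the following holds on the span of the points $y$ at which that sample is evaluated:
$$
\|\Pi y\|^2\ge\frac\kappa{2d}\|y\|^2 . \tag{4.7}
$$
In case (b), $\Pi$ is the identity. In case (c), the span has dimension at most $n^{1/3}$ and is chosen independently of $\Pi$. For a fixed $y$, apply the concentration of random projections [11, Lemma 5.3.2] to its $d$ left singular vectors. This gives
$$
\Big|\frac d\kappa\|\Pi y\|^2-\|y\|^2\Big|\le\frac14\|y\|^2
$$
except with probability $2de^{-c\kappa}$. A $1/4$-net of the unit sphere of the span then yields (4.7), except with probability $2d\,9^{n^{1/3}}e^{-c\kappa}$ per sample.

Now condition on all the projections. The observations $\langle v_i+\zeta,y\rangle$ are linear functionals of Gaussian variables. Each functional is determined by earlier observations, so adaptivity does not alter the likelihood. The posterior law of $v_i$ is therefore Gaussian.

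The prior precision matrix is $9mI$. Under (4.7), the noise of a sample has covariance at least $\frac{r^2}{2m}I$ on the corresponding span. That sample therefore adds to the precision at most $2m/r^2$ times the projection onto this span. After at most $mr^2$ calls, the precision has trace at most $11m^2$, and hence determinant at most $(11m)^m$. The posterior density is thus bounded by $(11m/2\pi)^{m/2}$.

By Urysohn's inequality [10, Chapter 1], the unit ball of $\|\cdot\|_*$ has volume at most that of a Euclidean ball of radius $\sqrt d\,\mathbb E\|G_i\|_{\rm op}/\mathbb E\|G_i\|\le3$. The Euclidean unit ball has volume at most $(2\pi e/m)^{m/2}$. So the next call satisfies (4.6) with conditional probability at most
$$
\big(11e\,(3/40)^2\big)^{m/2}\le2^{-m}.
$$

Take a union bound over calls and stages. Outside the exceptional events, every completed stage takes at least $mr^2$ calls. Completing all stages takes $Jmr^2$ calls, which is at least $cnr^3$ in case (b) and at least $cnr^{7/2}$ in case (c).

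**Conclusion.** Choose the constant $c$ in the theorem small enough. In each case, with probability at least $1/2$ the instance is admissible and the output has gap greater than $2\epsilon$. By averaging, some fixed admissible choice of $(u_j)$ and $(v_i)$ has the same property. The expected gap on that instance exceeds $\epsilon$. ∎

**Corollary 1.** *Fix $b\ge2$ and positive $\hat L,\sigma,M,D,\Delta$. Let $\epsilon\to0$, with $n$ as in Theorem 2. In the worst case over $X$, $L_f$ and instances satisfying Assumptions 1–3, the cost of reaching expected gap $\epsilon$ is as follows.*

1. *The optimal number of SZO calls is $\Theta(n\epsilon^{-3})$.*
2. *The optimal number of draws, among methods with at most $e^{\sqrt n}$ calls, is $\Theta(\epsilon^{-7/2})$.*
3. *If calls return sample gradients, the optimal number of calls is $\Theta(\epsilon^{-7/2})$.*
4. *A method needs $\Omega(n\epsilon^{-7/2})$ SZO calls if it uses one batch of at most $n^{1/3}$ points per sample, or if it makes at least $n$ calls in every draw.*

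*Proof.* The upper bounds follow from Theorem 1 and Remark 1. The lower bounds follow from Theorem 2. For item 3, the number of draws is at most the number of calls. For the last assertion, the number of draws is at most the number of calls divided by $n$, so Theorem 2(a) applies. ∎

## 5 Concluding remarks

The $\mathcal O(n\epsilon^{-4})$ bound of [14] can be lowered to $\mathcal O(n\epsilon^{-3}+\epsilon^{-7/2})$ without introducing the global Lipschitz constant. In high dimension, the resulting numbers of calls and of draws are both optimal.

Three questions remain. (1) Our bounds are sharp in $n$ and $\epsilon$ but do not determine the dependence on $b$. The leading term of Theorem 1 is $\mathcal O(b^3\log^2(2b)\,n/\epsilon^3)$, while the lower bound uses only two blocks. (2) For methods with a bounded number of points per sample, chosen in one batch, the optimal number of calls lies between $n\epsilon^{-7/2}$ and $n\epsilon^{-4}$. (3) It would be useful to implement Sketch at a cost comparable to that of a linear subproblem.

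## 6 Appendix

**Proof of Lemma 2.** Suppose first that only block $i$ moves. Let $x(h)$ be the point whose $i$th block is $x^{(i)}+h(v_i-x^{(i)})$ and whose other blocks are those of $x$. Put $g(h)=\nabla F(x(h),\xi)$. For $0<2h\le\tau$, let
$$
e(h)=g(0)-2g(h)+g(2h).
$$

Fix $s\ne i$. For $y\in X_s$, write $x(h;y)$ for $x(h)$ with block $s$ replaced by $y$, and define
$$
\varphi(y)=F(x(0;y),\xi)-2F(x(h;y),\xi)+F(x(2h;y),\xi).
$$
By (2.1) in block $i$, we have $|\varphi|\le\hat LD^2h^2$ on $X_s$. By (2.1) in block $s$, the gradient $\nabla\varphi$ is $4\hat L$-Lipschitz on $X_s$. Also $\nabla\varphi(x^{(s)})=e(h)^{(s)}$.

For $y,y'\in X_s$, apply the mean value theorem between the feasible points $x^{(s)}+\frac h\tau(y-x^{(s)})$ and $x^{(s)}+\frac h\tau(y'-x^{(s)})$. The segment joining them stays within $Dh/\tau$ of $x^{(s)}$. Hence
$$
\langle e(h)^{(s)},y-y'\rangle\le2\hat LD^2h\tau+\frac{4\hat LDh}\tau\|y-y'\| .
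$$
Equivalently,
$$
\max_{u\in X_s-X_s}\ \min_{\|p\|\le4\hat LDh/\tau}\langle e(h)^{(s)}-p,u\rangle\le2\hat LD^2h\tau .
$$
The minimax theorem provides $p^{(s)}$ with
$$
\|p^{(s)}\|\le4\hat LDh/\tau,\qquad \|e(h)^{(s)}-p^{(s)}\|_{X_s}\le2\hat LD^2h\tau .
$$
For $s=i$ the same bounds hold with $p^{(i)}=e(h)^{(i)}$, whose norm is at most $2\hat LDh$. Combining the blocks gives $|e(h)|_\tau\le6\hat L\bar D^2h$.

Now let $0<h\le\tau$ and $l=\lfloor\log(\tau/h)\rfloor$. We have the identity
$$
g(h)-g(0)=2^{-l}\big(g(2^lh)-g(0)\big)-\sum_{j=0}^{l-1}2^{-j-1}e(2^jh).
$$
For the first term, use $2^{-l}\le2h/\tau$, the bound $|\cdot|_\tau\le\tau\bar D\|\cdot\|$ and Assumption 1. This yields
$$
\big(\mathbb E|g(h)-g(0)|_\tau^2\big)^{1/2}\le4h\bar D\sqrt{M^2+\sigma^2}+3l\hat L\bar D^2h\le\frac{4V}{\log(2b)}\,h\log\frac{2\tau}h .
$$

In general, move the blocks one at a time and add these bounds. Since $t_s\log(t/(bt_s))\le t/b$,
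$$
\sum_st_s\log\frac{2\tau}{t_s}\le t\log\frac{4b\tau}t\le2t\log(2b)\log\frac{2\tau}t ,
$$
which proves the lemma. ∎

**Proof of Lemma 3.** Let $u\sim N(0,\Sigma^{-1})$ and $\|y\|_E=(\mathbb E\langle u,y\rangle^2)^{1/2}$. The vector $\Sigma u$ has covariance $\Sigma_1+I_n/(n\bar D^2)$. Moreover $\Sigma^{-1}\preceq\Sigma_1^{-1}$ and $\Sigma^{-1}\preceq n\bar D^2I_n$. Moments of a norm of a centered Gaussian vector increase with its covariance, by Jensen's inequality. Lemma 1 therefore gives
$$
\mathbb E\|\Sigma u\|_X\le2,\qquad \mathbb E(\|u\|_\gamma^\circ)^2\le\ell^2,\qquad \|y\|_E\le\sqrt n\,\bar D\|y\| . \tag{6.1}
$$

*The first $K$ directions.* Condition on the sample, so that $g,p,q$ are fixed. Put
$$
\lambda=\frac{\ell}{\sqrt K},\qquad \mathcal A(y)=\frac1K\sum_{j\le K}|\langle u_j,y\rangle|,\qquad Z=\sup_{\|y\|_\gamma\le1}\Big|\mathcal A(y)-\sqrt{2/\pi}\,\|y\|_E\Big| .
$$
By symmetrization, contraction and the equivalence of Gaussian moments [8, Lemma 6.3, Theorem 4.12, Corollary 3.2],
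$$
(\mathbb EZ^4)^{1/4}\le\frac4{\sqrt K}\big(\mathbb E(\|u\|_\gamma^\circ)^4\big)^{1/4}\le C\lambda .
$$
Comparing $\hat g$ with $q$ in step 2 of the procedure gives
$$
\mathcal A(\hat g-g)+\lambda\|\hat g\|_\gamma\le\Gamma:=\mathcal A(p)+\lambda\|q\|_\gamma+2\delta .
$$
Hence $\mathcal A(\hat g-q)+\lambda\|\hat g-q\|_\gamma\le2\Gamma$, and the definition of $Z$ yields
$$
\sqrt{2/\pi}\,\|\hat g-q\|_E\le2\Gamma(1+Z/\lambda).
$$
We also have $(\mathbb E\mathcal A(p)^4)^{1/4}\le C\|p\|_E$. Apply the Cauchy–Schwarz inequality and (6.1), and then average over the sample. The residual $e=g-\hat g$ satisfies
$$
\big(\mathbb E\|e\|_E^2\big)^{1/2}\le C\Big[\sqrt n\,\bar D\|p\|_{L^2}+\lambda\big(\mathbb E\|q\|_\gamma^2\big)^{1/2}+\delta\Big]. \tag{6.2}
$$

*The last $K$ directions.* These are independent of $e$. By (6.1), their finite-difference errors contribute at most $2\delta$ to the expected seminorm. The rest of $\frac1N\sum_i(\tilde g_i-g_i)$ is
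$$
\frac1{NK}\sum_{i,j}\big(\langle u_{ij},e_i\rangle\Sigma u_{ij}-e_i\big).
$$
Condition on the $e_i$. Since $\mathbb E[\langle u,e\rangle\Sigma u]=e$, Jensen's inequality lets us replace each subtracted $e_i$ by $\langle u'_{ij},e_i\rangle\Sigma u'_{ij}$, with independent copies $u'_{ij}$.

The vectors $u^\pm=(u\pm u')/\sqrt2$ are again independent copies of $u$, and
$$
\langle u,e\rangle\Sigma u-\langle u',e\rangle\Sigma u'=\langle u^-,e\rangle\Sigma u^++\langle u^+,e\rangle\Sigma u^- .
$$
Given the $u^-_{ij}$, the sum $\sum_{i,j}\langle u^-_{ij},e_i\rangle\Sigma u^+_{ij}$ is distributed as $\big(\sum_{i,j}\langle u^-_{ij},e_i\rangle^2\big)^{1/2}\Sigma u$. By (6.1), the expected seminorm is therefore at most $4(NK)^{-1/2}(\mathbb E\|e\|_E^2)^{1/2}$. Substituting (6.2) completes the proof. ∎

**Proof of Lemma 4.** All functions involved have locally Lipschitz gradients. It suffices to bound their second derivatives almost everywhere along lines.

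Let dots denote derivatives along a unit direction $(d_1,\dots,d_J)$ in the variable $z$, and put $d_0=0$. Then
$$
|\dot\omega_j|\le2\sqrt{\omega_j}\,|d_j|,\qquad |\ddot\omega_j|\le2d_j^2,\qquad |\dot S_i|\le2\sqrt{S_i},\qquad |\ddot S_i|\le2 .
$$
Only terms with $S_i<W$ contribute to $P$ and its derivatives. Each has first derivative at most $6/\sqrt W$ and second derivative at most $30/W$ in absolute value. Since $R\le Cr$ and $J+W\le CrR$,
$$
0\le P\le CrR,\qquad |\dot P|\le Cr,\qquad |\ddot P|\le Cr/R .
$$

Next, write
$$
p_i=-\omega_i\int_0^1\psi'(S_{i+1}+s\omega_i)\,ds .
$$
If $S_{i+1}>1$, then $p_i$ vanishes near the point under consideration. The other indices have $S_i\le2$, and their values $\omega_i$ sum to at most 2. For these indices, the integral and its first two derivatives are bounded by $C$. Thus $|\dot p_i|+|\ddot p_i|\le C(\omega_i+d_i^2)$, and
$$
\sum_i\big(p_i+|\dot p_i|+|\ddot p_i|\big)\le C. \tag{6.3}
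$$

By (6.3), the function $\sum_ip_iU_i(y)\arctan z_{i+1}$ and its first two derivatives in $(z,y)$ are bounded by $C$. On the ball of radius $3R$, the function $\sum_j\vartheta(z_j)+\frac A2\|y\|^2$ has value at most $CR^2$, gradient at most $CR$ and second derivatives at most $C$.

It remains to consider $\sum_ip_i\langle w_i,y\rangle$. This term is linear in $y$. Its gradient in $y$ and its mixed second derivatives are at most $Cr$. By (6.3), its value and its first two derivatives in $z$ are at most $C\max_i|\langle w_i,y\rangle|$. By (4.1), this maximum is at most $9rR$ on the ball of radius $3R$. On the feasible set it is at most $3\beta R=12A^2r/R$. Adding the bounds proves both assertions. ∎
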